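# Identification of Unknown Gaps via Bivariate Regression of Record Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yanev et al. (2008) characterize distributions by the regression of a function of a record value on an earlier and a later record value, when the two gaps between the indices are known. We ask whether the regression itself reveals the gaps. For continuous distribution functions that increase strictly on an interval, and any continuous non-constant function there, it does, unless the regression is a weighted arithmetic mean or a shifted weighted geometric mean. No differentiability is assumed. For smooth models with non-vanishing first derivatives we also find the sharp order, in the distance between the covariates, at which the gaps are determined. It is three if the left and right gaps differ and six if they are equal.

## 1 Introduction and main results

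Let $X(1)<X(2)<\dots$ be the upper record values of an independent sequence with a common continuous distribution function $F$. Write $l_F$ and $r_F$ for the extremities of $F$, and put $R=-\ln(1-F)$. Throughout, $I$ is an open interval on which $F$ is strictly increasing, and $g$ is continuous on $I$. For integers $1\le k\le n-1$ and $r\ge1$, called the *gaps*, consider
$$m(u,v)=E[g(X(n))\mid X(n-k)=u,\ X(n+r)=v]\qquad(u<v,\ \ u,v\in I).$$
Set $N=k+r$, $p=r/N$ and $q=k/N$. The variables $R(X(n))$ are distributed as partial sums of independent standard exponential variables; see Nevzorov (2001). Hence the continuous version of the regression is
$$m(u,v)=E\,\phi\big((1-B)R(u)+BR(v)\big),\qquad \phi=g\circ R^{-1},\tag{1}$$
where $B$ has the beta density proportional to $t^{k-1}(1-t)^{r-1}$ on $(0,1)$. It does not depend on $n$.

Bairamov et al. (2005) use this regression with $k=r=1$ to characterize the exponential distribution. Yanev et al. (2008) treat one non-adjacent covariate, and two of them under an additional regression condition. Yanev (2012) removes that condition for sufficiently smooth $F$; see also Yanev and Ahsanullah (2009) and Yanev (2017). The two principal examples in this work are the identities
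$$E[X(n)\mid X(n-k)=u,X(n+r)=v]=pu+qv,$$
$$E[X(n)^{-N}\mid X(n-k)=u,X(n+r)=v]=(u^{-N})^p(v^{-N})^q,$$
valid for exponential $F$, the second when $l_F>0$.

In all these papers $k$ and $r$ are given. The right-hand sides above, however, are an arithmetic and a geometric mean of $g(u)$ and $g(v)$ whose weights depend only on $k/r$. Neither tells us how many records lie between the covariates. Is this typical, or does the regression usually count the missing records?

To make the question precise, let $\tilde F$ be a second continuous distribution function, strictly increasing on $I$, and let $(\tilde k,\tilde r)$ be a second pair of gaps. A tilde marks every quantity belonging to this second model. We study the equation
$$m(u,v)=\tilde m(u,v)\qquad(u<v,\ \ u,v\in I).\tag{2}$$
Nothing is lost by using the same $g$ in both models, since $m(u,v)\to g(u)$ as $v\downarrow u$. Our main result says that the two examples above account for every ambiguity in the gaps.

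**Theorem 1.** *Let $F$ and $\tilde F$ be continuous and strictly increasing on $I$, and let $g$ be continuous and non-constant on $I$. Suppose $(k,r)\ne(\tilde k,\tilde r)$. Then (2) holds if and only if $k/r=\tilde k/\tilde r$ and one of the following is true on $I$.*

*(AM) Both $R$ and $\tilde R$ are affine functions of $g$. In this case*
$$m(u,v)=p\,g(u)+q\,g(v).\tag{3}$$

*(GM) For some constant $c\notin g(I)$, the function $R$ is an affine function of $|g-c|^{-1/N}$, and $\tilde R$ is an affine function of $|g-c|^{-1/\tilde N}$. In this case, with $\pm$ the sign of $g-c$,*
$$m(u,v)=c\pm|g(u)-c|^{p}\,|g(v)-c|^{q}.\tag{4}$$

**Remarks.** (i) The distributions may be singular, $g$ need not be monotone, and $I$ may be arbitrarily short. The "if" part amounts to the two known identities. The converse is the new statement.

(ii) It matters that both covariates vary. Let $r=1$, let $I=(l_F,r_F)$, and let $g$ be bounded near $l_F$. Then $m(l_F+,v)=R(v)^{-k}\int_{l_F}^v g\,d(R^k)$. This boundary function is all that Yanev et al. (2008) need in their Theorem 1A. It says nothing about $k$, because $(R,k)$ and $(R^{k/\tilde k},\tilde k)$ give the same function.

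(iii) The proofs of Theorems 1–3 use only (1), so $R$ and $\tilde R$ may be any continuous strictly increasing functions on $I$. Replacing $R$ by $F$ gives the corresponding statements for order statistics.

The next result shows how closely two models with different gaps can imitate each other. Here and below, *smooth* means infinitely differentiable.

**Theorem 2.** *Suppose $(k,r)\ne(\tilde k,\tilde r)$. Put $d=3$ if $k\ne r$, and $d=6$ if $k=r$.*

*A. Let $F$, $\tilde F$ and $g$ be smooth on $I$, with non-vanishing first derivatives. If*
$$m(u,v)-\tilde m(u,v)=o\big((v-u)^d\big)\qquad(v\downarrow u)\tag{5}$$
*for every $u\in I$, then $k/r=\tilde k/\tilde r$ and (AM) or (GM) holds.*

*B. Let $k/r=\tilde k/\tilde r$ and $\theta=N\tilde N/(N+\tilde N+3)$. On $I=(0,\infty)$ take $g'(x)=x^{-\theta}$ and the Weibull distributions with $R(x)=x^{1+\theta/N}$ and $\tilde R(x)=x^{1+\theta/\tilde N}$. Then, for every $u>0$, the ratio $[m(u,v)-\tilde m(u,v)]/(v-u)^d$ has a finite non-zero limit as $v\downarrow u$. Thus $o$ cannot be replaced by $O$ in (5).*

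For strictly monotone $g$, the function $g^{-1}\circ m$ is a mean of $u$ and $v$. We borrow from the theory of means the method of comparing derivatives on the diagonal; see Losonczi (2003), Makó and Páles (2008), and Losonczi et al. (2021). Those papers assume differentiability. They also keep either the mixing measure (here the law of $B$) or the scale of averaging (here $R$) the same on both sides, whereas in (2) both change.

Section 2 contains the proofs of Theorems 1 and 2. In Section 3 we solve (2) completely for strictly monotone $g$, and derive characterizations in which the gaps are part of the conclusion.

## 2 Proofs of Theorems 1 and 2

Let $J=R(I)$ and $C=(N-1)!/[(k-1)!(r-1)!]$. For $x<y$ in $J$, put
$$A(x,y)=E\,\phi((1-B)x+By)=\frac{C}{(y-x)^{N-1}}\int_x^y\phi(z)(z-x)^{k-1}(y-z)^{r-1}dz.\tag{6}$$
This is a Dirichlet average in the sense of Carlson (1977). The subscripts $x$ and $y$ denote derivatives in the first and second argument. The map $\chi=\tilde R\circ R^{-1}$ is an increasing homeomorphism, $\phi=\tilde\phi\circ\chi$, and (2) becomes
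$$A(x,y)=\tilde A(\chi(x),\chi(y))\qquad(x<y,\ \ x,y\in J).\tag{7}$$
Note that $A(-y,-x)$ is the average of $\phi(-\,\cdot)$ with $k$ and $r$ interchanged. We call this symmetry *reflection*.

**Lemma 1.** *Let $\phi$ be continuous on $J$.*

*(i) Fix $y$. If $\phi$ is of class $C^j$, $j\ge0$, near a point $x_0<y$, then $A(\cdot,y)$ is $C^{j+k}$ near $x_0$. Moreover,*
$$\partial_x^kA(x,y)-\kappa\,(y-x)^{-k}\phi(x),\qquad \kappa=(-1)^k\frac{(N-1)!}{(r-1)!},$$
*is a $C^{j+1}$ function of $x$ there.*

*(ii) Fix $x$. Then $(y-x)A_x(x,y)\to0$ as $y\downarrow x$. If $A_x(x,y)=0$ for all $y>x$ in $J$, then $\phi$ is constant on $J\cap[x,\infty)$.*

*(iii) If $\phi$ is strictly monotone, then $A_xA_y>0$ for $x<y$.*

*(iv) For $x<y$ the derivative $A_{xy}$ exists and*
$$(y-x)A_{xy}=rA_y-kA_x.\tag{8}$$

**Proof.** (i) The $k$th derivative in $x$ of the integral in (6) equals $(-1)^k(k-1)!(y-x)^{r-1}\phi(x)$. Now apply Leibniz's rule.

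(ii) Adding a constant to $\phi$ does not change $A_x$. We may therefore differentiate (6) assuming that $\phi$ vanishes at the point $x$ under consideration. This gives
$$\frac{(y-x)^N}{C}A_x(x,y)=-\int_x^y[\phi(z)-\phi(x)]\,\frac{\partial}{\partial z}\big[(z-x)^{k-1}(y-z)^r\big]dz.\tag{9}$$
By continuity of $\phi$, the right-hand side is $o((y-x)^{N-1})$, which proves the first claim.

Suppose it vanishes for all $y>x$, and differentiate $r$ times in $y$. For $k=1$ we get $\phi(y)=\phi(x)$. For $k\ge2$ we get
$$[\phi(y)-\phi(x)](y-x)^{k-1}=(k-1)\int_x^y[\phi(z)-\phi(x)](z-x)^{k-2}dz.$$
Hence $\phi$ is differentiable for $y>x$, and one more differentiation gives $\phi'(y)=0$.

(iii) Integration by parts turns the right-hand side of (9) into $\int_x^y(z-x)^{k-1}(y-z)^r\,d\phi(z)$. So $A_x$ is positive for strictly increasing $\phi$ and negative for strictly decreasing $\phi$. By reflection, the same is true of $A_y$.

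(iv) For smooth $\phi$, write $z=(1-t)x+ty$ and integrate by parts:
$$(y-x)A_{xy}=C\int_0^1t^k(1-t)^r\frac{d}{dt}\phi'(z)\,dt=C\int_0^1[rt-k(1-t)]\,t^{k-1}(1-t)^{r-1}\phi'(z)\,dt.$$
This is (8). In general, expanding the kernel in (6) expresses $A$ as a finite sum of terms $\int_x^yz^i\phi(z)dz$ multiplied by smooth functions of $x<y$. Thus $A_x$, $A_y$ and $A_{xy}$ exist, and they converge when $\phi$ is approximated locally uniformly by smooth functions. The lemma is proved.

Equation (8) is the classical Euler–Poisson–Darboux equation. It is also the recurrence for mixed derivatives in Lemma 1 of Yanev et al. (2008).

By Lemma 1(i), averages with different gaps gain different numbers of derivatives. We use this mismatch to show that (7) forces smoothness. Raising regularity step by step is a familiar strategy for functional equations; see Járai (2005).

**Lemma 2.** *Let $\phi$ be continuous and non-constant, and suppose that (7) holds. Then $\chi$ is $C^1$ with $\chi'>0$. If $(k,r)\ne(\tilde k,\tilde r)$, then $\phi$ and $\chi$ are smooth on $J$.*

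**Proof.** Let $J_-$ be the set of $x\in J$ such that $\phi$ is not constant on $J\cap[x,\infty)$. Define $J_+$ in the same way with $J\cap(-\infty,x]$. By continuity, $J_-$ and $J_+$ are open intervals, $\phi$ is non-constant on each, and $J_-\cup J_+=J$.

*Step 1.* Let $x_0\in J_-$. By Lemma 1(ii) there is $y>x_0$ with $\tilde A_x(\chi(x_0),\chi(y))\ne0$. The function $\tilde A(\cdot,\chi(y))$ then has a local inverse. Since $\chi$ is continuous, (7) gives
$$\chi=\tilde A(\cdot,\chi(y))^{-1}\circ A(\cdot,y)\quad\text{near }x_0.\tag{10}$$
So $\chi$ is $C^1$ on $J_-$, and by reflection on $J_+$. Interchanging the models shows that $\chi^{-1}$ is $C^1$ too. Hence $\chi'>0$.

*Step 2.* We show that if $k\ne\tilde k$, then $\phi$ and $\chi$ are smooth on $J_-$. By Step 1 this assertion is symmetric in the two models, so let $k<\tilde k$.

Suppose that $\phi$ is $C^j$ on $J_-$ and $\tilde\phi$ is $C^j$ on $\chi(J_-)$, as is true for $j=0$. By Lemma 1(i) and (10), $\chi$ is $C^{j+k}$ on $J_-$. Fix $x_0\in J_-$ and $y>x_0$, and differentiate (7) $k$ times in $x$ near $x_0$. On the right we obtain
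$$\tilde A_x(\chi(x),\chi(y))\,\chi^{(k)}(x)$$
plus terms of the form $(\partial_x^i\tilde A)(\chi(x),\chi(y))$, $2\le i\le k$, multiplied by polynomials in $\chi',\dots,\chi^{(k-1)}$. Because $\tilde k\ge k+1$, the function $\tilde A(\cdot,\chi(y))$ is $C^{j+k+1}$, and all these additional terms are $C^{j+1}$. Using Lemma 1(i) on the left, we find that
$$\kappa\,\phi(x)-W(x,y)\,\chi^{(k)}(x)\quad\text{is }C^{j+1}\text{ near }x_0,\tag{11}$$
where
$$W(x,y)=(y-x)^k\tilde A_x(\chi(x),\chi(y))=\frac{(y-x)^kA_x(x,y)}{\chi'(x)}.$$

The first expression shows that $W(\cdot,y)$ is $C^{j+1}$. The second, with Lemma 1(ii), shows that $W(x_0,y)$ tends to zero as $y\downarrow x_0$ but does not vanish identically. Choose $y_1,y_2>x_0$ with $W(x_0,y_1)\ne W(x_0,y_2)$. Subtracting the two instances of (11) shows that $\chi^{(k)}$ is $C^{j+1}$ near $x_0$. By (11), so is $\phi$. Hence $\phi$ is $C^{j+1}$ on $J_-$, and $\tilde\phi=\phi\circ\chi^{-1}$ is $C^{j+1}$ on $\chi(J_-)$. This completes the induction.

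By reflection, if $r\ne\tilde r$, then $\phi$ and $\chi$ are smooth on $J_+$.

*Step 3.* If $(k,r)\ne(\tilde k,\tilde r)$, Step 2 gives smoothness on at least one of $J_-$ and $J_+$. Choose a point $x$ there with $\phi'(x)\ne0$. Differentiating (7) in $y$ at $y=x+$ gives $q\phi'(x)=\tilde q\phi'(x)$. Thus $k/r=\tilde k/\tilde r$, and consequently both $k\ne\tilde k$ and $r\ne\tilde r$. Step 2 now applies on both intervals. The lemma is proved.

When $g$ and $R$ are smooth and $R'>0$, formula (1) defines a smooth function on all of $I\times I$. We need its expansion at the diagonal.

**Lemma 3.** *Let $g$ and $R$ be smooth with $g'\ne0$ and $R'>0$. Put $a=g''/g'$ and $\rho=R''/R'$. On the diagonal $u=v$,*
$$m_v=qg',\qquad m_{uv}=pq\,\frac{N}{N+1}\,g'\,(a-\rho).\tag{12}$$
*If $\rho=-a/N$ on $I$, then on the diagonal*
$$m_{uvv}-m_{uuv}=pq(q-p)\,g'\Big(a^2+\frac{N}{N+2}\,a'\Big).\tag{13}$$
*If in addition $k=r$, then*
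$$m(s-h,s+h)=g(s)+g'(s)\big[c_4(s)h^4+c_6(s)h^6\big]+O(h^8),\tag{14}$$
*where*
$$c_4=-\frac{(a'-a^2/N)'}{24(N+3)},\tag{15}$$
$$30(N+5)c_6=(N+8)c_4''+\Big(3-\frac6N\Big)(ac_4)'+\Big(8+\frac4N\Big)\Big(a'-\frac{a^2}N\Big)c_4.\tag{16}$$

**Proof.** Differentiate (1) under the expectation. Since $EB=q$, $E[B(1-B)]=pqN/(N+1)$ and $\phi''(R)R'^2=g''-\rho g'$, we obtain (12).

Write $w(u)=m_{uv}(u,u)$. On the diagonal,
$$m_{uvv}=\rho w+R'^3\phi'''(R)\,E[B^2(1-B)],\qquad m_{uuv}=\rho w+R'^3\phi'''(R)\,E[B(1-B)^2].$$
These two quantities have sum $w'$, and the two moments are in the ratio $(k+1):(r+1)$. Therefore
$$m_{uvv}-m_{uuv}=\frac{k-r}{N+2}\,(w'-2\rho w).$$
If $\rho=-a/N$, then $w=pq\,ag'$, and (13) follows.

Now let $k=r$ as well. The function $M(s,h)=m(s-h,s+h)$ is smooth and even in $h$. With $\Lambda=\ln[R(s+h)-R(s-h)]$ for $h>0$, equation (8) becomes
$$M_{hh}+N\Lambda_hM_h=M_{ss}+N\Lambda_sM_s.\tag{17}$$
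Put $Q=R'''/R'=\rho'+\rho^2=-(a'-a^2/N)/N$. Then $R^{(5)}/R'=Q''+2\rho Q'+Q^2$, and so
$$\Lambda=\ln(2hR')+\ell_2h^2+\ell_4h^4+O(h^6),\qquad \ell_2=\frac Q6,\quad \ell_4=\frac{Q''+2\rho Q'}{120}-\frac{Q^2}{180}.$$
Write $M=g+b_2h^2+b_4h^4+b_6h^6+O(h^8)$. Both $M$ and $\Lambda-\ln h$ are smooth up to $h=0$, so these expansions may be differentiated termwise.

The constant term of (17) gives $2(N+1)b_2=g''+N\rho g'=0$. The coefficients of $h^2$ and $h^4$ then give
$$4(N+3)b_4=N\ell_2'g',$$
$$6(N+5)b_6+8N\ell_2b_4=b_4''-ab_4'+N\ell_4'g'.$$
Set $b_4=g'c_4$ and $b_6=g'c_6$. The first equation reads $NQ'=24(N+3)c_4$, which is (15). Using this to compute $N\ell_4'$, and noting that $b_4''-ab_4'=g'(c_4'+ac_4)'$, we write the second as
$$6(N+5)c_6=c_4''+(ac_4)'-\frac43NQc_4+(N+3)\Big[\frac{c_4''+2(\rho c_4)'}{5}-\frac4{15}Qc_4\Big].$$
Multiplying by 5 and substituting for $\rho$ and $Q$ yields (16). The lemma is proved.

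### 2.1 Proof of Theorem 2A

By (5) and Taylor's formula, $m-\tilde m$ is $(v-u)^{d+1}$ times a smooth function. Hence all its partial derivatives of order at most $d$ vanish on the diagonal. The first formula in (12) gives $q=\tilde q$, and therefore $N\ne\tilde N$.

Neither the hypothesis nor the conclusion is affected by a smooth change of variable on $I$ with positive derivative. Choose the variable $s$ defined by
$$\frac{ds}{du}=\big(|g'(u)|\,R'(u)^N\big)^{1/(N+1)}.$$
From now on, primes refer to $s$. Then $|g'|R'^N=1$, that is, $\rho=-a/N$. The second formula in (12), applied to both models, gives $a=\tilde N(a-\tilde\rho)/(\tilde N+1)$. Thus
$$\rho=-a/N,\qquad\tilde\rho=-a/\tilde N.\tag{18}$$

It suffices to prove that $a$ is constant. Indeed, if $a=0$, then $g$, $R$ and $\tilde R$ are affine in $s$, which gives (AM). If $a$ is a non-zero constant, then $g-c$ is a non-zero multiple of $e^{as}$ for some $c$. By (18), $R$ and $\tilde R$ are affine in $e^{-as/N}$ and $e^{-as/\tilde N}$, respectively, which gives (GM).

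If $k\ne r$, then (13) yields $Na'/(N+2)=\tilde Na'/(\tilde N+2)$. So $a'=0$, as required.

Let $k=r$. Then $c_4=\tilde c_4$ and $c_6=\tilde c_6$. Put
$$S=N+\tilde N,\qquad P=N\tilde N,\qquad\gamma=(S+3)/P.$$
We have
$$(\tilde N+3)\Big(a'-\frac{a^2}N\Big)-(N+3)\Big(a'-\frac{a^2}{\tilde N}\Big)=(\tilde N-N)(a'-\gamma a^2).$$
By (15), the equality $c_4=\tilde c_4$ is therefore equivalent to
$$a'=\gamma a^2+\delta\quad\text{for some constant }\delta.\tag{19}$$
Since $\gamma-1/N=(N+3)/P$, equations (15) and (19) give
$$c_4=-\frac{aa'}{12P},\qquad c_4''=(12\gamma^2a^2+8\gamma\delta)c_4,\qquad(ac_4)'=(4\gamma a^2+2\delta)c_4.$$
Substitution in (16) leads to
$$30c_6=c_4''+c_4\left[\frac{(36\gamma^2+20\gamma)a^2+(24\gamma+14)\delta}{N+5}-\frac{(20\gamma+8)a^2+8\delta}{N(N+5)}-\frac{4a^2}{N^2(N+5)}\right].$$
The same formula, with $\tilde N$ in the three denominators, gives $30\tilde c_6$. Let $\varepsilon=1/(N+5)-1/(\tilde N+5)\ne0$. Then
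$$\frac1{N(N+5)}-\frac1{\tilde N(\tilde N+5)}=\varepsilon\,\frac{S+5}{P},\qquad\frac1{N^2(N+5)}-\frac1{\tilde N^2(\tilde N+5)}=\varepsilon\,\frac{S^2+5S-P}{P^2}.$$
Subtracting, we obtain
$$c_6-\tilde c_6=-\frac{\varepsilon\,aa'}{360P}\,(Ka^2+K_0\delta),\tag{20}$$
where $K_0=24\gamma+14-8(S+5)/P$ and
$$\begin{aligned}P^2K&=36(S+3)^2-20(S+3)(S+5)-4S(S+5)+P\,[20(S+3)-8(S+5)+4]\\&=12(S+1)(S+2)+12P(S+2)\\&=12(N+\tilde N+2)(N+1)(\tilde N+1).\end{aligned}$$
In particular, $K>0$ for all gaps. Since $c_6=\tilde c_6$, formula (20) shows that $Ka^4+2K_0\delta a^2$ is constant. The continuous function $a$ thus takes only finitely many values, so it is constant. The proof is complete.

### 2.2 Proof of Theorem 2B

Here $a(x)=-\theta/x$, and (18) holds in the variable $x$ itself. Put $\Delta=m-\tilde m$.

Let $k\ne r$. By (12), $\Delta$, $\Delta_v$ and $\Delta_{uv}$ vanish on the diagonal. Differentiating $\Delta_v(u,u)=0$ shows that $\Delta_{vv}$ vanishes there too. So $\Delta=(v-u)^3H$ with $H$ smooth. On the diagonal, $-12H=\Delta_{uvv}-\Delta_{uuv}$. This is non-zero by (13), because $a'\ne0$ and $N\ne\tilde N$.

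Let $k=r$. Since $\theta=1/\gamma$, equation (19) holds with $\delta=0$. Hence $c_4=\tilde c_4$, while (20) shows that $c_6-\tilde c_6$ never vanishes. The assertion follows from (14).

### 2.3 Proof of Theorem 1

Assume (2). By Lemma 2, $\phi$ and $\chi$ are smooth and $\chi'>0$. In the variable $x=R(u)$, the triple $(g,R,\tilde R)$ becomes $(\phi,x,\chi)$. Let $U$ be a component of the non-empty open set $\{x\in J:\phi'(x)\ne0\}$. Theorem 2A and Remark (iii) show that $k/r=\tilde k/\tilde r$ and that (AM) or (GM) holds on $U$. Thus, on $U$, either $\phi$ is affine and non-constant, or
$$\phi(x)=c+\beta\,|x-x_0|^{-N}\qquad(\beta\ne0,\ x_0\notin U).\tag{21}$$
In both cases $|\phi'|$ is bounded away from zero on bounded subsets of $U$. But $\phi'$ would vanish at any endpoint of $U$ lying in $J$. Hence $U=J$, and necessity is proved.

Conversely, under (AM) the function $\phi$ is affine, and (1) gives (3). Under (GM) it has the form (21). The substitution $t\mapsto ty/[(1-t)x+ty]$ in the beta integral gives
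$$E[(1-B)x+By]^{-N}=x^{-r}y^{-k}\qquad(x,y>0),$$
and (4) follows. The same formulas hold for $\tilde m$, with the same $p$ and $q$. The proof is complete.

## 3 Monotone functions and some particular cases

To obtain characterizations, we combine Theorem 1 with uniqueness for equal gaps. Under additional regularity conditions, that uniqueness is the subject of the papers on records cited in Section 1. We include a short argument that suits our assumptions.

**Theorem 3.** *Let $F$ and $\tilde F$ be continuous and strictly increasing on $I$, and let $g$ be continuous and strictly monotone on $I$. Then (2) holds if and only if either*

*(i) $(k,r)=(\tilde k,\tilde r)$ and $\tilde R$ is an affine function of $R$ on $I$; or*

*(ii) $k/r=\tilde k/\tilde r$ and (AM) or (GM) holds.*

**Proof.** Sufficiency follows from (1), (3) and (4). By Theorem 1, it remains to show that (7) with equal gaps forces $\chi$ to be affine.

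By Lemma 2, $\chi$ is $C^1$. Equation (8) for $\tilde A$, together with (7), gives
$$[\chi(y)-\chi(x)]A_{xy}=r\chi'(x)A_y-k\chi'(y)A_x.$$
Put $\sigma=[\chi(y)-\chi(x)]/(y-x)$. Comparing with (8) for $A$, we find
$$r[\sigma-\chi'(x)]A_y=k[\sigma-\chi'(y)]A_x.$$
By Lemma 1(iii), the two brackets have the same sign. Therefore
$$\frac{\partial}{\partial x}[\sigma-\chi'(y)]^2=\frac{2[\sigma-\chi'(y)][\sigma-\chi'(x)]}{y-x}\ge0.$$
The square tends to zero as $x\uparrow y$, so it vanishes for all $x<y$. Hence $\chi$ is affine.

**Remark.** If $I$ is the interior of the support of both distributions, the relation in (i) means that $1-\tilde F=(1-F)^\lambda$ for some $\lambda>0$. This is the usual free constant in characterizations by records. The same relation holds in case (AM). In case (GM) with $N\ne\tilde N$ it fails, so the distribution is ambiguous along with the gaps.

The first corollary characterizes the exponential distribution by its failure to reveal the gaps.

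**Corollary 1.** *Let $F$ be continuous and strictly increasing on $I=(l_F,\infty)$, and let $g(x)=x$. A second model with different gaps satisfying (2) exists if and only if $l_F>-\infty$ and $F(x)=1-e^{-\lambda(x-l_F)}$ on $I$ for some $\lambda>0$.*

**Proof.** Case (GM) would make $R$ bounded as $x\to\infty$, which is impossible. Case (AM) makes $R$ affine, so $F$ is exponential. For the converse, keep $F$ and double both gaps.

A second regression removes both exceptions.

**Corollary 2.** *Let $g_1$ and $g_2$ be continuous, with $1,g_1,g_2$ linearly independent on $I$. If (2) holds for both functions, then $(k,r)=(\tilde k,\tilde r)$. In particular, the conditional mean and variance of $X(n)$ together determine the gaps.*

**Proof.** Suppose the gaps differ, and apply Theorem 1 to each function. In case (AM), $\chi''=0$ and $\phi$ is affine. In case (GM), $\phi$ has the form (21) and $\chi''/\chi'=(N/\tilde N-1)/(x-x_0)$. So $\chi$ determines both the case and $x_0$. It follows that $g_2$ is an affine function of $g_1$, a contradiction.

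Yanev et al. (2008) state their harmonic mean characterization only for adjacent covariates. The case $j=1$ below shows that this restriction is forced.

**Corollary 3.** *Let $g$ be positive, continuous and strictly monotone on $I$, and let $j\ge1$ be an integer. Then*
$$m(u,v)=\left[\frac{g(u)^{-1/(2j-1)}+g(v)^{-1/(2j-1)}}2\right]^{-(2j-1)}\qquad(u<v,\ \ u,v\in I)$$
*if and only if $k=r=j$ and $R$ is an affine function of $g^{-2/(2j-1)}$ on $I$.*

**Proof.** We use Euler's integral and the identity
$${}_2F_1\big(\alpha,\alpha+\tfrac12;2\alpha+1;z\big)=\Big[\frac{1+\sqrt{1-z}}2\Big]^{-2\alpha}\qquad(0\le z<1)$$
with $\alpha=j-\frac12$ (Abramowitz and Stegun (1964), 15.3.1 and 15.1.13). For a beta variable $\tilde B$ with parameters $(j,j)$ they give
$$E[(1-\tilde B)x+\tilde By]^{1/2-j}=\Big[\frac{\sqrt x+\sqrt y}2\Big]^{1-2j}\qquad(x,y>0).$$
Hence the stated mean is $\tilde m$ for $\tilde k=\tilde r=j$ and $\tilde R=\pm g^{-2/(2j-1)}$, with the sign that makes $\tilde R$ increasing. This $\tilde R$ is affine neither in $g$ nor in any $|g-c|^{-1/(2j)}$. Theorem 3 and Remark (iii) finish the proof.

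We close with two examples.

**Example 1 (Weibull distribution).** Let $F$ be continuous and strictly increasing on $I=(0,\infty)$, with $F(0)=0$. Compare $F$ with the model $\tilde R(x)=\sqrt x$, $\tilde k=\tilde r=1$. By Theorem 3,
$$E[1/X(n)\mid X(n-k)=u,X(n+r)=v]=1/\sqrt{uv}\qquad(0<u<v)$$
if and only if $k=r$ and $F(x)=1-\exp\{-\lambda x^{1/(2k)}\}$ for some $\lambda>0$. One regression is thus shared by infinitely many Weibull shapes, one for each $k$.

For a near miss, take $g(x)=x$. Let $R(x)=x^{13}$ with gaps $(1,1)$, and $\tilde R(x)=x^{11}$ with gaps $(2,2)$. In the variable $s=x^9$ this is the pair of Theorem 2B, up to a constant factor in $g$. Formula (20) gives $c_6-\tilde c_6=64/(7\cdot9^5s^5)$, and therefore
$$m(u,v)-\tilde m(u,v)\sim\frac{(v-u)^6}{7u^5}\qquad(v\downarrow u).$$

**Example 2 (Pareto distribution).** Let $F$ be continuous and strictly increasing on $I=(l_F,r_F)\subset(0,\infty)$. Compare $F$ with $\tilde R(x)=\ln x$, $\tilde k=\tilde r=1$, for which neither (AM) nor (GM) holds when $g(x)=x$. By Theorem 3 and Remark (iii),
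$$E[X(n)\mid X(n-k)=u,X(n+r)=v]=\frac{v-u}{\ln v-\ln u}\qquad(l_F<u<v<r_F)$$
if and only if $k=r=1$, $l_F>0$, $r_F=\infty$, and $F(x)=1-(l_F/x)^\lambda$ on $I$ for some $\lambda>0$. The logarithmic mean identifies the Pareto family and also shows that both covariates are adjacent to $X(n)$.
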